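# Exponential inequalities with an order-optimal dependence term for the kernel bivariate distribution function estimator under NSD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $X_1,\dots,X_n$ be negatively superadditive dependent (NSD) with a common continuous distribution function, and let $\rho_k$ be the absolute value of their average Spearman correlation at lag $k$. We consider the kernel estimator of the lag-$k$ bivariate distribution function, with any bandwidth and any distribution function as kernel. For $\varepsilon\le1/2$, the probability that its uniform deviation from its mean exceeds $\varepsilon$ is at most $C\rho_k\varepsilon^{-2}\log(1/\varepsilon)$ plus a term exponentially small in $n-k$. This removes a boundedness assumption of Kheyri et al. (2020), which cannot hold for vanishing bandwidths. For small fixed $\varepsilon$, large $n$ and vanishing bandwidths, the dependence term, truncated at one, is optimal up to an absolute constant. Over stationary NSD sequences with $\rho_k\le r$, the minimax mean square error in the uniform norm has order $r\log(e/r)$ when $n-k\ge2$ and $\log^2(n-k)/(n-k)\le r\le1$. A purely exponential inequality holds simultaneously for all lags up to $n/2$, apart from $O(\varepsilon^{-3})$ random exceptions.

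**KEYWORDS** Bivariate distribution function; kernel estimation; negative superadditive dependence; minimax risk

**MSC** Primary 62G07; Secondary 62G20, 60E15

## 1. Introduction

The joint distribution of two observations a fixed lag apart is a basic description of serial dependence. Its estimation was studied under association by Azevedo and Oliveira (2000) and Henriques and Oliveira (2003), and under negative association (NA) by Jabbari (2009). Kheyri et al. (2020) took up the problem under negative superadditive dependence (NSD).

A function $\phi:R^n\to R$ is superadditive if $\phi(\mathbf x\vee\mathbf y)+\phi(\mathbf x\wedge\mathbf y)\ge\phi(\mathbf x)+\phi(\mathbf y)$ for all $\mathbf x,\mathbf y$. Following Hu (2000), we call $(X_1,\dots,X_n)$ NSD if

$$E\phi(X_1,\dots,X_n)\le E\phi(X_1^*,\dots,X_n^*)\tag{1.1}$$

for every superadditive $\phi$ for which both sides exist. Here the $X_i^*$ are independent and $X_i^*$ has the law of $X_i$. A sequence is NSD when all its finite subvectors are. NA implies NSD (Christofides and Vaggelatou 2004).

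Put $N=n-k$. For a bivariate distribution function $U$ and a bandwidth $h_n>0$, the histogram and kernel estimators are

$$\tilde F_k(x,y)=\frac1N\sum_{i=1}^NI(X_i\le x,X_{i+k}\le y),\qquad \hat F_k(x,y)=\frac1N\sum_{i=1}^NU\Big(\frac{x-X_i}{h_n},\frac{y-X_{i+k}}{h_n}\Big).$$

Their target is $F_k=E\tilde F_k$, which under stationarity is the distribution function of $(X_1,X_{k+1})$. We write $\|\cdot\|$ for the supremum norm. Proposition 2.1 of Kheyri et al. (2020) states that

$$P\big(\|\hat F_k-E\hat F_k\|>\varepsilon\big)\le2\exp\Big(-\frac{N\varepsilon^2}{2C^2h_n^4}\Big).\tag{1.2}$$

It relies on their Assumption A4, that each summand of $\hat F_k$ lies within $Ch_n^2$ of its mean. Remark 1 below shows that A4 is incompatible with their other assumptions.

A4 also cannot simply be deleted. Let $\zeta_i$ be independent standard normal variables. According to one independent toss of a fair coin, put either $X_i=\zeta_i$ for all $i$ or $X_i=(\zeta_i-\zeta_{i-k})/\sqrt2$ for all $i$. Both Gaussian laws are NSD (Hu 2000) and have the same marginals, so their mixture satisfies (1.1). But $\tilde F_k(0,0)$ tends to $1/4$ or to $1/6$, whereas $F_k(0,0)=5/24$. Thus NSD does not even imply consistency.

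This obstruction is absent from the closest related results. Ba et al. (2026) obtain the uniform rate $\sqrt{\log n/n}+h_n^2$ for the univariate kernel estimator under a weak form of negative dependence. Wnuk, Gnewuch, and Hebbinghaus (2020) obtain the order $\sqrt{\log n/n}$ for multivariate samples whose indicators of anchored boxes are negatively dependent. For disjoint pairs of observations, that property follows from NA but not from NSD.

Here we find what replaces (1.2) under NSD. For a continuous marginal $F$, put

$$\rho_k=-\frac1N\sum_{i=1}^N\operatorname{Corr}\big(F(X_i),F(X_{i+k})\big)\in[0,1].$$

We bound the left side of (1.2) by an exponential term plus a term linear in $\rho_k$, and we determine the exact order of the second term for small $\varepsilon$. For a fixed stationary sequence with $\rho_k>0$ the bound does not tend to zero. The example above shows that this is unavoidable.

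Section 2 proves the inequality, and Section 3 bounds the mean square error. Section 4 gives matching examples. Section 5 obtains a purely exponential inequality by considering all lags together.

## 2. An exponential inequality

Throughout, $1\le k<n$, and $c,C$ denote positive absolute constants that may change from line to line. We use two assumptions.

**A1** The vector $(X_1,\dots,X_n)$ is NSD, and its coordinates have a common continuous distribution function $F$.

**A2** $F$ has a bounded density $f$, the kernel $U$ has finite first moments, and $nh_n^2$ is bounded.

A2 is needed only for the bias in Section 3. Both assumptions follow from A1(i), A2 and A3 of Kheyri et al. (2020).

**Remark 1.** Let $F$ be continuous and $h_n\to0$. Choose $(x,y)$ with $\pi=P(X_1\le x,X_{k+1}\le y)\in(0,1)$. The first summand of $\hat F_k(x,y)$ converges almost surely to $I(X_1\le x,X_{k+1}\le y)$, and its mean converges to $\pi$. Their distance has a limit of at least $\min(\pi,1-\pi)$, so it is not $O(h_n^2)$. Hence A4 fails for all large $n$.

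Since

$$\hat F_k(x,y)=\int\tilde F_k(x-h_n\sigma,y-h_n\tau)\,dU(\sigma,\tau),\tag{2.1}$$

we have, simultaneously for all kernels and bandwidths,

$$\|\hat F_k-E\hat F_k\|\le D_k:=\|\tilde F_k-F_k\|.$$

Under A1, the variables $V_i=F(X_i)$ are uniform and NSD. On $[0,1]^2$ define

$$Z_k(u,v)=uv-\frac1N\sum_{i=1}^NI(V_i\le u,V_{i+k}\le v),\qquad\Delta_k=EZ_k.$$

Indicators of lower orthants are superadditive. So (1.1) and direct integration give

$$\Delta_k\ge0,\qquad\iint\Delta_k=\rho_k/12.\tag{2.2}$$

Almost surely, $X_i\le x$ is equivalent to $V_i\le F(x)$ for all $x$. Therefore

$$D_k\le\|Z_k-\Delta_k\|\le\max\{\sup Z_k,\ \sup\Delta_k+\sup(-Z_k)\}.\tag{2.3}$$

Let $T_m=\{1/m,2/m,\dots,1\}^2$. Rounding both coordinates upwards shows that

$$\sup(-Z_k)\le\max_{T_m}(-Z_k)+2/m.\tag{2.4}$$

**Lemma 2.1.** (Hoeffding 1963). *If $Y$ takes values in an interval of length one, then $Ee^{\lambda(Y-EY)}\le e^{\lambda^2/8}$ for all real $\lambda$.*

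The next lemma combines Hoeffding's splitting of a dependent sum with standard properties of the supermodular and increasing convex orders (Müller and Stoyan 2002).

**Lemma 2.2.** *Let A1 hold. Fix $(u,v)\in[0,1]^2$ and $s\ge0$, and write $Z=Z_k(u,v)$. Then*

*(a) $P(Z<-s)\le e^{-Ns^2}$;*

*(b) $E(|Z|-s)^+\le\Delta_k(u,v)+2e^{-Ns^2}$;*

*(c) if $u=1$ or $v=1$, then also $P(Z>s)\le e^{-Ns^2}$.*

**Proof.** Let $Z^*$ be the same statistic computed from independent uniform variables, so that $EZ^*=0$. Split the indices $i\le N$ according to the parity of $\lfloor(i-1)/k\rfloor$. Within each class the pairs $\{i,i+k\}$ are disjoint. The Cauchy–Schwarz inequality and Lemma 2.1 give

$$Ee^{\lambda Z^*}\le e^{\lambda^2/(4N)},\qquad\lambda\in R.\tag{2.5}$$

Taking $\lambda=\pm2Ns$, we get $P(\pm Z^*>s)\le e^{-Ns^2}$.

As a function of $(V_1,\dots,V_n)$, the statistic $g=-Z$ is nonincreasing and superadditive. Let $\psi$ be nondecreasing and convex, and put $d=g(\mathbf x)-g(\mathbf x\vee\mathbf y)\ge0$. Since $g(\mathbf x\wedge\mathbf y)\ge g(\mathbf y)+d$ and $g(\mathbf y)\ge g(\mathbf x\vee\mathbf y)$,

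$$\psi(g(\mathbf x\wedge\mathbf y))-\psi(g(\mathbf y))\ge\psi(g(\mathbf y)+d)-\psi(g(\mathbf y))\ge\psi(g(\mathbf x))-\psi(g(\mathbf x\vee\mathbf y)).$$

Thus $\psi\circ g$ is superadditive, and $E\psi(-Z)\le E\psi(-Z^*)$. The choice $\psi(z)=e^{2Nsz}$, together with (2.5), proves (a).

The choice $\psi(z)=(s+z)^+$ gives $E(s-Z)^+\le E(s-Z^*)^+$. Using the identity $(z-s)^+=(s-z)^++z-s$ and the bound $|Z^*|\le1$, we obtain

$$E(Z-s)^+\le E(Z^*-s)^++EZ\le e^{-Ns^2}+\Delta_k(u,v).$$

Also $E(-Z-s)^+\le P(Z<-s)$, so (b) follows.

In case (c), $Z$ is a sum of nondecreasing functions of single coordinates. The composition argument, with the coordinates reflected, shows that $e^{2NsZ}$ is superadditive. Now apply (1.1) and (2.5). □

Summing (b) over a grid would lose almost a factor $1/\varepsilon$ in the final bound. The following deterministic lemma avoids this loss. Its case $J=1$, $s=0$ is a comparison of uniform and integral distances of the type given by Niederreiter, Tichy, and Turnwald (1990). For larger $J$ we use rectangles of equal area and different shapes, a device familiar from discrepancy theory (Roth 1954).

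**Lemma 2.3.** *Let $\mu$ be a probability measure on $(0,1]^2$, and put $z(u,v)=uv-\mu((0,u]\times(0,v])$. For every integer $J\ge1$, every $0<t\le2^{-J}$ and every $s\ge0$,*

$$\sup z\le(J+1)t+(2J-1)s+4t^{-1-1/J}\iint_{[0,1]^2}(|z|-s)^+.$$

**Proof.** Let $\nu$ be Lebesgue measure on $(0,1]^2$ minus $\mu$, and put $Q(x,y)=(0,x]\times(0,y]$. When a coordinate is nonpositive, take $Q(x,y)$ to be empty and $z(x,y)=0$. Then $z(x,y)=\nu(Q(x,y))$ for all $x,y\le1$.

Fix $(u,v)$ and put $q=t^{1/J}\le1/2$. For $1\le j\le J$ choose

$$a_j\in(q^{J+1-j}/2,\ q^{J+1-j}],\qquad b_j\in(q^j/2,\ q^j].$$

The $a_j$ increase and the $b_j$ decrease. Consider the staircase $L=\bigcup_jQ(u-a_j,v-b_j)\subset Q(u,v)$. Its $(j+1)$th rectangle meets the union of the earlier ones in $Q(u-a_{j+1},v-b_j)$. Hence

$$\nu(L)=\sum_{j=1}^Jz(u-a_j,v-b_j)-\sum_{j=1}^{J-1}z(u-a_{j+1},v-b_j).\tag{2.6}$$

Suppose $(u-a,v-b)\in Q(u,v)\setminus L$. Then $a<a_1$, or $b<b_J$, or $a_j\le a<a_{j+1}$ and $b<b_j$ for some $j<J$. The area of $Q(u,v)\setminus L$ is therefore at most

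$$a_1+b_J+\sum_{j<J}a_{j+1}b_j\le(J+1)t.$$

Since $\mu\ge0$, it follows that $z(u,v)\le(J+1)t+\nu(L)$.

Bound each term of (2.6) by $s+(|z|-s)^+$, and average over independent uniform choices of the $a_j$ and $b_j$. The $2J-1$ points in (2.6) are then uniform on pairwise disjoint rectangles, each of area at least $q^{J+1}/4=t^{1+1/J}/4$. This gives the stated bound. □

We can now prove the main result.

**Proposition 2.1.** *Let A1 hold. For every integer $J\ge1$, every $0<t\le2^{-J}$ and every $s\ge0$,*

$$E\big[D_k-(2J-1)s-(J+3)t\big]^+\le t^{-1-1/J}\rho_k+11t^{-2}e^{-Ns^2}.\tag{2.7}$$

*In particular, for $0<\varepsilon\le1$ and $0<\theta<1$,*

$$P(D_k>\varepsilon)\le\frac{125}{(\theta\varepsilon)^3}\Big(\rho_k+11e^{-(1-\theta)^2N\varepsilon^2}\Big).\tag{2.8}$$

*For $0<\varepsilon\le1/2$ and $J=\lceil\log_2(1/\varepsilon)\rceil$,*

$$P(D_k>\varepsilon)\le2^{11}\frac{J\rho_k}{\varepsilon^2}+2^{14}\frac{J^2}{\varepsilon^3}\exp\Big(-\frac{N\varepsilon^2}{16J^2}\Big).\tag{2.9}$$

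*The same bounds hold for $\|\hat F_k-E\hat F_k\|$, for every $U$ and $h_n$.*

**Proof.** Take $m=\lceil1/t\rceil\le3/(2t)$ and put

$$W=\iint(|Z_k|-s)^+,\qquad R=\sum_{T_m}(-Z_k-s)^+.$$

Lemma 2.2 and (2.2) give

$$EW\le\rho_k/12+2e^{-Ns^2},\qquad ER\le\tfrac94t^{-2}e^{-Ns^2}.\tag{2.10}$$

Apply Lemma 2.3 to the empirical measure of the pairs $(V_i,V_{i+k})$, and then, with $s=0$, to its expectation. Together with (2.4), this yields

$$\begin{aligned}
\sup Z_k&\le(J+1)t+(2J-1)s+4t^{-1-1/J}W,\\
\sup\Delta_k&\le(J+1)t+\tfrac13t^{-1-1/J}\rho_k,\\
\sup(-Z_k)&\le s+2t+R.
\end{aligned}$$

By (2.3), the positive part in (2.7) is at most $t^{-1-1/J}(4W+\rho_k/3)+R$. Now (2.7) follows from (2.10) and $t^{-1-1/J}\le t^{-2}$.

For (2.8), take $J=1$, $s=(1-\theta)\varepsilon$ and $t=\theta\varepsilon/5$. On $\{D_k>\varepsilon\}$ the positive part exceeds $t$, and Markov's inequality applies.

For (2.9), take $s=\varepsilon/(4J)$ and $t=\varepsilon/(16J)\le2^{-J}$. On $\{D_k>\varepsilon\}$ the positive part exceeds $\varepsilon/4$. Moreover, $t^{-1/J}=(16J)^{1/J}\varepsilon^{-1/J}\le32$. Markov's inequality completes the proof. □

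Suppose that $k$ is fixed and that $X_i$ is independent of $X_{i+k}$ for each $i$. Then $\rho_k=0$, and (2.8) is summable for $\theta=1/2$ and $\varepsilon=4\sqrt{\log N/N}$. Hence $D_k=O(\sqrt{\log n/n})$ almost surely, with no condition beyond NSD on the remaining dependence.

**Remark 2.** Under NA, a routine argument removes the dependence term. Within each class in the proof of Lemma 2.2, the indicators are nonincreasing functions of disjoint blocks, so they are NA (Joag-Dev and Proschan 1983). Thus (2.5) holds for $Z_k-\Delta_k$, and rounding to $T_m$ gives $P(D_k>s+2/m)\le2m^2e^{-Ns^2}$. Section 4 shows that this does not extend to NSD.

## 3. The mean square error

Put $\ell(w)=w\log(e/w)$ on $[0,1]$, with $\ell(0)=0$. This function is increasing, concave and subadditive. For $0<w\le1$, let $J(w)$ be the least integer $J\ge1$ with $J4^{-J}\le w$. By minimality, $J=J(w)$ satisfies $w/4\le J4^{-J}\le w$. Consequently,

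$$J\asymp\log(e/w),\qquad J2^{-J}\asymp2^Jw\asymp\sqrt{\ell(w)},\tag{3.1}$$

where $\asymp$ denotes equality up to absolute constant factors.

**Proposition 3.1.** *Let A1 hold and $N\ge2$. Then*

$$ED_k^2\le C\Big(\ell(\rho_k)+\frac{\log^3N}{N}\Big).\tag{3.2}$$

*If $\rho_k\le N^{-1-\delta}$ for some $0<\delta\le1$, then $ED_k^2\le C_\delta\log N/N$, where $C_\delta$ depends only on $\delta$. If A2 also holds, both bounds apply to $E\|\hat F_k-F_k\|^2$, with constants depending in addition on $\|f\|$, $U$ and $\sup_n nh_n^2$.*

**Proof.** Take $s^2=2\log N/N$ and define $W\le1$ as before. By (2.10), $EW\le\rho_k/12+2N^{-2}$.

With $m=\lceil\sqrt N\rceil$, Lemma 2.2(a) and (2.4) give $P(\sup(-Z_k)>s+2/m)\le4/N$. Since $0\le\sup(-Z_k)\le1$,

$$E\big(\sup(-Z_k)\big)^2\le C\log N/N.\tag{3.3}$$

Lemma 2.3 is deterministic, so its parameters may depend on the sample. Take $w=\max(W,1/N)$, $J=J(w)$ and $t=2^{-J}$. Since $\sup Z_k\ge0$, (3.1) gives

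$$(\sup Z_k)^2\le C\big(\ell(W)+\ell(1/N)+s^2\log^2N\big).$$

By Jensen's inequality, $E\ell(W)\le\ell(\rho_k)+\ell(1/N)$. If $\rho_k>0$, the same lemma with $s=0$ and $J=J(\rho_k)$ gives $(\sup\Delta_k)^2\le C\ell(\rho_k)$. If $\rho_k=0$, the continuous function $\Delta_k$ vanishes by (2.2). These estimates, (2.3) and (3.3) prove (3.2).

For the second bound, take $J=\lceil1/(2\delta)\rceil$ and $\alpha=J/(2J+1)$. Use $t=2^{-J}W^\alpha$, or let $t\downarrow0$ if $W=0$. Lemma 2.3 gives $\sup Z_k\le C_\delta(s+W^\alpha)$, and likewise $\sup\Delta_k\le C_\delta\rho_k^\alpha$. Since $2\alpha<1$ and $2\alpha(1+\delta)\ge1$, Jensen's inequality shows that $EW^{2\alpha}+\rho_k^{2\alpha}\le C/N$. Now use (2.3) and (3.3) again.

Finally, under A2 the function $F_k$ is $\|f\|$-Lipschitz in each variable. By (2.1),

$$\|E\hat F_k-F_k\|\le\|f\|h_n\int(|\sigma|+|\tau|)\,dU(\sigma,\tau)=O(n^{-1/2}),$$

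which proves the last assertion. □

## 4. Extremal examples

Fix $k$ and a continuous $F$, and choose $x_0$ with $F(x_0)=1/2$. Let $\mathcal P(r)$ be the set of laws of strictly stationary NSD sequences with marginal $F$ and $\rho_k\le r$. Let $P_0$ be the law of the independent sequence.

**Lemma 4.1.** *For each integer $J\ge1$ there is a stationary, ergodic NSD law $Q_J$ with marginal $F$ such that*

$$\rho_k\le J4^{-J},\qquad F_k(x_0,x_0)=\tfrac14-d_J,\quad\text{where }d_J=J2^{-J}/288.$$

**Proof.** Choose a smooth even function $\chi$ that is nonincreasing on $[0,\infty)$, equals one on $[-1/2,1/2]$, vanishes outside $(-1,1)$, and satisfies $|\chi'|\le3$. Put

$$\Lambda(u,v)=\frac{2^{-J}}{72}\sum_{j=1}^J\chi\big(2^{j+1}(u-\tfrac12)\big)\,\chi\big(2^{J+2-j}(v-\tfrac12)\big),\qquad\beta=\frac{\partial^2\Lambda}{\partial u\,\partial v}.$$

Then $\Lambda$ vanishes near the boundary of the unit square, and

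$$\Lambda(\tfrac12,\tfrac12)=4d_J,\qquad\iint\Lambda\le J4^{-J}/144.\tag{4.1}$$

The $j$th term of $\beta$ is at most one in absolute value, and it vanishes unless $2^{-j-2}<|u-\frac12|<2^{-j-1}$. These sets are disjoint, so $|\beta|\le1$. Hence $1-\beta$ is a probability density with uniform marginals and distribution function $uv-\Lambda$.

The function $\beta(\frac12+x,\frac12+y)$ is odd in each variable and nonnegative for $x,y>0$. Grouping the four points $(\frac12\pm x,\frac12\pm y)$ shows that $\iint\phi\beta\ge0$ for every integrable superadditive $\phi$. Thus a pair with density $1-\beta$ is NSD.

Let $(\xi_i)_{i\in\mathbb Z}$ be independent fair bits. Match $i$ with $i+k$ when $\xi_i=1$ and $\xi_{i+k}=0$. No index is matched twice. Given the bits, assign the density $1-\beta$ to each matched pair $(V_i,V_{i+k})$ and the uniform law to each unmatched $V_i$, all independently. Let $Q_J$ be the law of the sequence $X_i=F^{-1}(V_i)$.

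This sequence is stationary and $2k$-dependent, hence ergodic. Conditionally on the bits, (1.1) follows by replacing the matched pairs by independent pairs one at a time. Its right side does not depend on the bits, so (1.1) also holds unconditionally. A given pair $(i,i+k)$ is matched with probability $1/4$. Hence $\Delta_k=\Lambda/4$, and the claims follow from (2.2) and (4.1). □

**Proposition 4.1.** *(i) Fix $0<\varepsilon\le2^{-11}$, a kernel $U$ and bandwidths $h_n\to0$. There is $n_0$ such that, for all $n\ge n_0$ and all $0\le r\le1$,*

$$\sup_{P\in\mathcal P(r)}P\big(\|\hat F_k-E\hat F_k\|>\varepsilon\big)\ge c\min\Big\{1,\frac{r\log(1/\varepsilon)}{\varepsilon^2}\Big\}.$$

*(ii) For every $n>k$, every $0<r\le1$ and every estimator $T=T(X_1,\dots,X_n)$,*

$$\sup_{P\in\mathcal P(r)}E\big(T-F_k(x_0,x_0)\big)^2\ge c\,\ell(r).$$

**Proof.** The mixture $P_{p,J}=(1-p)P_0+pQ_J$ is stationary and NSD. It has $\rho_k\le pJ4^{-J}$ and $F_k(x_0,x_0)=\frac14-pd_J$.

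(i) Let $J$ be the largest integer with $d_J>2\varepsilon$. It exists because $d_1=1/576$. Then $d_J\le2d_{J+1}\le4\varepsilon$, which implies

$$J\ge c\log(1/\varepsilon),\qquad J4^{-J}=(288d_J)^2/J\le C\varepsilon^2/\log(1/\varepsilon).$$

Take $p=\min\{1/2,r4^J/J\}$, so that $P_{p,J}\in\mathcal P(r)$.

For every law with marginal $F$, (2.1) gives

$$E\big|\hat F_k(x_0,x_0)-\tilde F_k(x_0,x_0)\big|\le\int\Big(\big|F(x_0-h_n\sigma)-\tfrac12\big|+\big|F(x_0-h_n\tau)-\tfrac12\big|\Big)dU\to0.$$

So the mean of $\hat F_k(x_0,x_0)$ under $P_{p,J}$ tends to $\frac14-pd_J$, uniformly in $p$. Under $Q_J$, the same estimate and the ergodic theorem show that $\hat F_k(x_0,x_0)\to\frac14-d_J$ in probability.

The two limits differ by at least $d_J/2>\varepsilon$. For $n\ge n_0$, with $n_0$ independent of $p$, the deviation event therefore has $Q_J$-probability at least $1/2$. Its $P_{p,J}$-probability is then at least $p/2$, which proves (i).

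(ii) We use Le Cam's two-point method (see Tsybakov 2009). Take $J=J(r)$ and $P_1=P_{1/2,J}\in\mathcal P(r)$. Let $\theta_0,\theta_1$ be the values of $F_k(x_0,x_0)$ under $P_0,P_1$. Since $P_1\ge P_0/2$,

$$E_0(T-\theta_0)^2+2E_1(T-\theta_1)^2\ge E_0\big[(T-\theta_0)^2+(T-\theta_1)^2\big]\ge\tfrac12(\theta_0-\theta_1)^2=d_J^2/8.$$

By (3.1), $d_J^2\asymp\ell(r)$. □

Part (i) matches the dependence term of (2.9), including its logarithm. Together with (2.8), it also gives an exact criterion for the classes $\mathcal P(r_n)$ when $h_n\to0$. The worst-case deviation probability tends to zero for every $\varepsilon>0$ if and only if $r_n\to0$. It is exponentially small in $n$ for every $\varepsilon>0$ if and only if $r_n$ is.

If $N\ge2$ and $\log^2N/N\le r\le1$, then $\log^3N/N\le C\ell(r)$. In this range, part (ii) and (3.2) give

$$\inf_{\check F}\sup_{P\in\mathcal P(r)}E\|\check F-F_k\|^2\asymp r\log(e/r),\tag{4.2}$$

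where the infimum is over all estimators. The histogram estimator attains this order, and under A2 so does the kernel estimator.

**Remark 3.** Assuming mixing without a rate does not improve these worst-case bounds. Let $(\omega_i)$ be a stationary two-state Markov chain, independent of the bits, that is redrawn from the Bernoulli$(p)$ law with probability $\gamma>0$ at each step. In Lemma 4.1, match $i$ with $i+k$ only if also $\omega_i=1$. The resulting sequence is stationary, NSD and strongly mixing, and it has the same $F_k$ as $P_{p,J}$. For fixed $n$, the law of its first $n$ terms converges in total variation to their law under $P_{p,J}$ as $\gamma\to0$.

## 5. Application to simultaneous estimation at all lags

Exponential convergence can fail at any prescribed lag. We now show that, outside an event of exponentially small probability, a given error level is exceeded at only boundedly many lags. No condition on the $\rho_k$ is needed.

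**Proposition 5.1.** *Let A1 hold and $0<\varepsilon\le1$. Then*

$$P\Big(\#\{1\le k\le n/2:D_k>\varepsilon\}>203\,\varepsilon^{-3}\Big)\le99\,n\varepsilon^{-2}\exp\big(-10^{-4}n\varepsilon^4\big).$$

*The same holds with $\|\hat F_k-E\hat F_k\|$ in place of $D_k$, for arbitrary kernels and bandwidths.*

**Proof.** The inequality $\operatorname{Var}(\sum_iV_i)\ge0$ gives $\sum_{k<n}(n-k)\rho_k\le n/2$, so $\sum_{k\le n/2}\rho_k\le1$. Lemma 2.3 with $J=1$, $s=0$ and $t=\varepsilon/8$ gives

$$\sup\Delta_k\le\varepsilon/4+64\rho_k/(3\varepsilon^2).$$

Hence at most $86\varepsilon^{-3}$ lags $k\le n/2$ have $\sup\Delta_k>\varepsilon/2$. We set these lags aside.

Put $m=\lceil8/\varepsilon\rceil\le9/\varepsilon$, $s=\varepsilon^2/100$ and $w_k=(n-k)/n$. Let $\Omega$ be the event that

$$w_kZ_k(u,v)\ge-s,\qquad w_kZ_k(u,1)\le s,\qquad w_kZ_k(1,v)\le s$$

for all $1\le k<n$ and all $(u,v)\in T_m$. By Lemma 2.2(a) and (c), each inequality fails with probability at most $e^{-ns^2}$. Therefore

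$$P(\Omega^c)\le n(m^2+2m)e^{-ns^2}\le99n\varepsilon^{-2}e^{-ns^2}.$$

Work on $\Omega$. For $k\le n/2$, (2.4) gives $\sup(-Z_k)\le2s+\varepsilon/4\le\varepsilon/2$. By (2.3), every remaining lag with $D_k>\varepsilon$ has $\sup Z_k>\varepsilon$. Rounding downwards, and noting that $Z_k$ vanishes on the axes, we find $(u_k,v_k)\in T_m$ with $Z_k(u_k,v_k)>3\varepsilon/4$.

We count these lags by a van der Corput type argument. Let $e_i(u)=I(V_i\le u)-u$ for $1\le i\le n$, and $e_i(u)=0$ for all other integers $i$. For $1\le k<n$,

$$\Gamma_k(u,v):=\frac1n\sum_{i\in\mathbb Z}e_i(u)e_{i+k}(v)=w_k\big[-Z_k(u,v)+uZ_k(1,v)+vZ_k(u,1)\big].$$

Thus $\Gamma_k\le3s$ on $T_m$. For the lags being counted, $\Gamma_k(u_k,v_k)\le-3\varepsilon/8+2s\le-\varepsilon/3$.

Fix $u$, let $S$ be the set of these lags with $u_k=u$, and put $M=|S|$. The Cauchy–Schwarz inequality gives

$$\frac{M^2\varepsilon^2}9\le\Big(\frac1n\sum_ie_i(u)\sum_{k\in S}e_{i+k}(v_k)\Big)^2\le\frac1n\sum_i\Big(\sum_{k\in S}e_{i+k}(v_k)\Big)^2\le M+3sM^2.$$

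In the last step, each diagonal term is at most one, and the term for $k<l$ equals $\Gamma_{l-k}(v_k,v_l)$. It follows that $M\le13\varepsilon^{-2}$. There are at most $9/\varepsilon$ values of $u$, which accounts for at most $117\varepsilon^{-3}$ lags. Adding those set aside completes the proof. □

## 6. Conclusion

For NSD samples with a common continuous marginal, we proved uniform deviation inequalities for the kernel bivariate distribution function estimator without the boundedness, smoothness or bandwidth conditions used previously. They contain a term linear in the lag-$k$ Spearman correlation. This term cannot be removed, and its exact order for small $\varepsilon$ is $\rho_k\varepsilon^{-2}\log(1/\varepsilon)$, truncated at one. We also found the minimax mean square error (4.2) for $r\ge\log^2N/N$, and a purely exponential inequality with boundedly many exceptional lags. We have not determined the minimax order for smaller $r$. Nor do we claim that the exponent in (2.9) or the powers of $\varepsilon$ in Proposition 5.1 are optimal.
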